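# Next-Token Prediction Obeys a Cube-Root Law: The Cost of Lookahead in Autoregressive Approximations of Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Every energy-based model (EBM) over sequences can be written as an autoregressive model (ARM). Blondel et al. (2025) show that logits within $\varepsilon$ of the exact ones give KL divergence at most $2T\varepsilon$ on responses of length $T$. We determine how far lookahead can improve this guarantee, allowing any procedure that evaluates the logits and rewards at $k$ further contexts per token. For a vocabulary of size $V$ and $V\le k\le VT^3$, the best worst-case KL is of order $T\varepsilon^2(V/k)^{1/3}$. Our bounds hold in both directions of the KL. They match up to constants when $k$ is polynomial in $V$, and up to logarithms otherwise. For fixed $V$ and $\varepsilon$, announcing next-token probabilities with bounded total error therefore takes $\tilde\Theta(T^4)$ evaluations per response, although $\tilde O(T^2)$ are known to suffice for sampling. A decoder that only emits tokens, and discards its search after each one, takes $\tilde\Theta(T^3)$.

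## 1 Introduction

An EBM scores complete responses, while an ARM announces one next-token distribution at a time. Blondel et al. (2025) relate the two through a bijection $\mathcal M$, the soft Bellman recursion, which sends the rewards $r$ of an EBM to the logits $q^\star$ of an equivalent ARM. A trained network only supplies an approximation $q$. Their Proposition 3 bounds the resulting KL divergence by $2T\|q-q^\star\|_\infty$.

If $\|q-q^\star\|_\infty\le\varepsilon$, Hoeffding's lemma sharpens this to $T\varepsilon^2/2$, which still grows linearly with $T$. The bijection suggests a way to do better. Errors in $q$ appear as violations of the Bellman recursion at later contexts, so a model could inspect those contexts and correct its logits.

This leads to our question: how much of the error can a given amount of lookahead remove? Much is known when the goal is to draw one response (Section 4). An ARM, however, must state its probabilities token by token, and these are what its log-loss is computed from. We show that this requirement changes the exponents.

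**Contributions.**

- We prove that the optimal error of an ARM decays as the cube root of its lookahead budget, and we find its dependence on $T$, $V$ and $\varepsilon$ (Proposition 1). The lower bound covers every adaptive search, including searches that reuse work across tokens.
- We prove a square-root law for decoders that search privately before each token and retain only the token (Proposition 2).
- We deduce polynomial separations between predicting tokens, sampling them without hidden memory, and sampling them with hidden memory (Corollary 1).

**Notation.** The vocabulary $\mathcal V$ has size $V\ge2$. We fix the prompt and omit it. Responses have fixed length $T$, and contexts are sequences $s$ of length $|s|<T$. Concatenation is written $\oplus$. We set $\mathrm{SKL}(P,Q)=\mathrm{KL}(P,Q)+\mathrm{KL}(Q,P)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log T$.

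## 2 A model of lookahead

### 2.1 EBMs and approximate logits

**Exact logits.** Next-token rewards $r$ define the EBM
$$p^\star(\mathbf y)\propto\exp\sum_{t=1}^T r(\mathbf y_{<t},y_t).$$
Logits $q$ define a soft value and a policy,
$$V_q(s)=\log\sum_y e^{q(s,y)},\qquad \pi_q(y|s)=e^{q(s,y)-V_q(s)},$$
with $V_q=0$ on complete responses. The exact logits $q^\star=\mathcal M(r)$ solve
$$q^\star(s,y)=r(s,y)+V_{q^\star}(s\oplus y).$$
The policy $\pi^\star=\pi_{q^\star}$ generates $p^\star$ (Blondel et al., 2025, Proposition 1).

**Instances and calls.** Fix $0<\varepsilon\le1$. An *instance* is a pair $(r,q)$ with $\|q-\mathcal M(r)\|_\infty\le\varepsilon$. A *call* at a context $s$ returns the vectors $q(s,\cdot)$ and $r(s,\cdot)$. Calls at the current context and its prefixes are free. Any other context may be called at unit cost. Procedures know $T,V,\varepsilon$, see the instance only through calls, and have unlimited computation.

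### 2.2 Predicting and sampling

> **Definition 1 (Lookahead ARM).** A lookahead ARM with budget $k$ draws a random seed and reads a response from left to right. Before each token, it makes calls and announces a distribution for that token. It may remember everything. Along every response it makes at most $kT$ paid calls.

For each instance and seed, the announcements define an ARM $\hat p$. Its error is $\mathbb E\,\mathrm{KL}(\hat p,p^\star)$ or $\mathbb E\,\mathrm{KL}(p^\star,\hat p)$, with the expectation over the seed. The first is the suboptimality in the maximum-entropy RL objective. The second is the excess teacher-forcing risk on data from the EBM.

> **Definition 2 (Forgetful sampler).** A forgetful sampler with budget $k$ receives a context, uses fresh randomness to make at most $k$ paid calls, and emits a token. Only that token is retained.

Averaging over its randomness gives a policy $\hat\pi$ and a law $\hat p$ on responses. Its error is $\mathrm{KL}(\hat p,p^\star)$ or $\mathrm{KL}(p^\star,\hat p)$. The sampler never has to compute $\hat\pi$. Its search acts as a thinking trace that is erased after every token.

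**Optimal errors.** Let $\mathcal E^{\rm arm}(k)$ and $\mathcal E^{\rm fs}(k)$ be the infimum over procedures of each kind of the supremum over instances of the error. Every statement below holds for either direction of the KL.

## 3 Theoretical analysis

### 3.1 Optimal error for a given budget

For an integer $k\ge1$, define
$$\kappa=\max\{1,k/V\},\qquad \lambda=1+\log_Vk,\qquad \Phi(x)=T\varepsilon^2\min\Big\{x^{-1/3},\frac{T^2}{x}\Big\}.$$

> **Proposition 1 (Cube-root law).** We have $\mathcal E^{\rm arm}(k)\le C\,\Phi(\kappa)$. If $T\ge C\lambda$, then also
> $$\mathcal E^{\rm arm}(k)\ge c\,\Phi(\lambda^4\kappa).$$

When $k$ is at most a fixed power of $V$, $\lambda$ is bounded and the two bounds agree up to a constant. In particular, $V$ calls per token improve on $T\varepsilon^2$ by at most a constant factor. The condition $T\ge C\lambda$ excludes very short responses and budgets exponential in $T$. The upper bound needs no memory and at most $k$ paid calls at each token.

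> **Proposition 2 (Square-root law).** If $k\ge\varepsilon^{-2}$, then
> $$\mathcal E^{\rm fs}(k)\le C\,\frac{T\varepsilon^3\log(ek)}{\sqrt k}.$$
> If in addition $k\le c\,\varepsilon^2T^2/\lambda^3$, then
> $$\mathcal E^{\rm fs}(k)\ge c\,\frac{T\varepsilon^3}{\sqrt{\lambda^3k}}.$$

The upper bounds are proved in Appendix A.2 and the lower bounds in Appendix A.4.

**Comparison with unrestricted sampling.** An unrestricted sampler makes $kT$ calls and then returns a response. Sequential Monte Carlo (SMC) with $k$ particles has error $O(T\varepsilon^2/k)$, by a standard argument recalled in Appendix A.2.

> **Corollary 1 (Separation).** Fix $V$, $\varepsilon$ and a target error $\delta>0$. As $T\to\infty$, the number $kT$ of calls needed per response is as follows.

| Procedure | Calls per response |
|---|---|
| Lookahead ARM | $\tilde\Theta(T^4)$ |
| Forgetful sampler | $\tilde\Theta(T^3)$ |
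| Unrestricted sampler (known) | $O(T^2)$ |

Indeed, the two lower bounds diverge at $k=\lfloor T^3/\log^5T\rfloor$ and $k=\lfloor T^2/\log^4T\rfloor$, respectively. The three upper bounds fall below $\delta$ when $k$ is a large multiple of $T^3$, $T^2\log^2T$ and $T$.

### 3.2 Attaining the rates

**Bellman residuals.** Since $q^\star=r$ at the last position, we may replace $q$ by $r$ there. For a context $v=s\oplus y$, let
$$G(v)=\exp\big(r(s,y)+V_q(v)-q(s,y)\big).$$
This is computed from the calls at $s$ and $v$. It equals $1$ when $q$ is exact.

**Truncated lookahead.** Fix a horizon $m\le T$. Set $u_m(v)=1$ for $|v|=m$, and define for shorter sequences
$$z_m(v)=\sum_y\pi_q(y|v)\,u_m(v\oplus y),\qquad u_m(v)=G(v)\,z_m(v),\tag{1}$$
the second equation applying when $v$ is nonempty. The corrected policy is
$$\pi_m(y|s)=\pi_q(y|s)\,u_m(s\oplus y)/z_m(s).$$

**Origin of the exponent.** Cut the response into blocks of length $\ell$, and always look to the end of the current block. Exact lookahead then costs $O(\varepsilon^2)$ in KL per block. To preserve this, each logit must be estimated with variance $\varepsilon^2/\ell$. SMC with $N$ particles gives variance $\varepsilon^2\ell/N$ and uses $N\ell$ calls. We therefore take $N=\ell^2$ and spend $\ell^3$ calls per candidate token.

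### 3.3 A hard EBM

We now construct an EBM on which this cost cannot be avoided. A hidden phase moves around the circle in steps of size $\alpha$, and the logit error is roughly proportional to its sine. Each step has three effects:

- It biases a next-token distribution at order $\varepsilon\alpha$.
- It leaves a mean Bellman residual of order $\varepsilon\alpha^2$.
- Reversing it changes each later mean residual at order $\varepsilon\alpha^3$.

We mask the residuals with noise of order $\varepsilon$. Learning the direction of one step then takes $\alpha^{-6}$ calls and saves only $\varepsilon^2\alpha^2$ in KL. The amplitude must also fade to zero by the end of the response, which produces the second branch of $\Phi$.

**Rounds.** The parameters are integers $3\le L\le T$ and $1\le J\le V/2$, and an angle $0<\alpha\le1$. Put
$$n=\lfloor T/L\rfloor,\qquad A=V^{L-2},\qquad \eta=\varepsilon/4,\qquad \gamma=\varepsilon/32.$$
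A response consists of $n$ rounds followed by $T-nL$ padding tokens. Each round has one *signal* token, an *address* in $\mathcal V^{L-2}$, and one *closing* token.

Partition $\mathcal V$ into $2J$ nonempty classes labelled by $(j,b)\in\{1,\dots,J\}\times\{\pm1\}$. Write $(j(y),b(y))$ for the label of $y$. Let $\nu$ give each class mass $1/(2J)$, spread uniformly within the class.

**Phase.** A *site* is a pair $(s,j)$, where $s$ is a context at the start of a round. Give every site an independent uniform sign $\sigma_{s,j}$. The phase $\theta$ starts at $0$ and changes only at signal tokens, by
$$\theta(s\oplus y)=\theta(s)+\alpha\,\sigma_{s,j(y)}\,b(y).$$
For $1\le i\le n+1$, let $a_i=(n+1-i)/n$ and
$$h_i(\theta)=1+\gamma a_i\sin\theta,\qquad \bar h_i(\theta)=1+\gamma a_i\cos\alpha\sin\theta.$$
Thus $\bar h_i(\theta)$ is the average of $h_i(\theta+\alpha)$ and $h_i(\theta-\alpha)$. For $i\le n$, define $\mu_i$ by
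$$1+\eta\,\mu_i(\theta)=h_i(\theta)/\bar h_{i+1}(\theta).\tag{2}$$
Lemma 4 shows that $|\mu_i|\le1/4$.

**Noise.** Each context $v$ that ends with the signal token of round $i$ receives a table $\xi_v$ indexed by addresses. Put $x=A(1+\mu_i(\theta(v)))/2$. Form a list of $A$ numbers in which

- $\lfloor x\rfloor$ entries equal $1$;
- one *special* entry equals $2(x-\lfloor x\rfloor)-1$;
- the other entries equal $-1$.

Its mean is exactly $\mu_i(\theta(v))$. The table is a uniformly random arrangement of this list, drawn independently for each $v$ given the signs.

**Rewards and logits.** A signal token $y$ earns $\log\nu(y)$. Address and padding tokens earn $-\log V$. After $v$ and the address $\mathbf z$, every closing token earns
$$\log\big(1+\eta\,\xi_v(\mathbf z)\big)-\log V.$$
We take $q=r$. A call therefore reveals at most one table entry.

**Terminal rewards.** In post-training, $r$ is often a reference log-probability plus a reward at the last token. The lower bounds also hold for such rewards if a context can be called only after its parent, as when a Transformer extends a cached prefix. See Appendix A.5.

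## 4 Related work

**EBMs and ARMs.** Our accuracy assumption is the one in Proposition 3 of Blondel et al. (2025), who also ask what thinking traces add to an ARM. Lin et al. (2021) show, under complexity assumptions, that efficiently computable energies can have intractable conditionals. Arnon et al. (2026) study computational limits of sequential sampling. Our bounds count calls, use no complexity assumption, and apply when accurate logits are already available.

**Sampling with approximate values.** Sinclair and Jerrum (1989) showed that approximate subtree counts suffice for sampling, and Hayes and Sinclair (2010) accelerated their walk. Rohatgi et al. (2025) brought this method to language models and gave examples in which plain decoding amplifies value errors. Golowich et al. (2026a) obtain $\tilde O(T^2)$ calls by placing SMC inside a rejection loop. They also prove a nearly logarithmic lower bound on the number of particles for myopic methods. Zhu and Lu (2026) prove exponential lower bounds when only the one-step Bellman error is bounded.

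The closest lower bound is that of Golowich, Moitra and Rohatgi (2026b), who show that sampling needs essentially quadratically many queries. Since that many also suffice, no lower bound for unrestricted samplers can give the exponents $3$ and $4$ of Corollary 1.

**Techniques.** Our algorithms combine known tools: blockwise decoding (Mudgal et al., 2024), unbiasedness and variance bounds for SMC (Del Moral, 2004; Cérou et al., 2011), and the rejection loop of Golowich et al. (2026a). The KL bound for plain SMC follows the variational argument of Naesseth et al. (2018). Our lower bounds use independent signs as in Assouad (1983). Spreading a value gap over many noisy steps is familiar from RL lower bounds (Azar et al., 2013). The new ingredient is the phase walk, which hides a fresh sign in every round while keeping all logit errors bounded.

## 5 Conclusion

**Significance of this work.** The bijection between EBMs and ARMs gives them the same distributions, but the costs of using them differ. From logits of fixed accuracy, a response can be drawn with about $T^2$ calls. Predicting one with bounded excess log-loss takes about $T^4$. Up to logarithms, no search method improves the worst-case error of an ARM faster than blockwise SMC does.

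**Limitations.** The results are worst-case and treat the network as a black box. We do not claim that the hard EBM is computed by a small Transformer. We have not removed the factors of $\lambda$, or the logarithm in Proposition 2. The upper bounds need accurate unnormalized logits, whereas teacher forcing determines logits only up to a shift at each context. The lower bounds hold even with this extra information.

## Impact statement

This work is theoretical. It concerns the inference cost of language models and introduces no model or dataset.

## A Proofs

### A.1 Lemmas for the upper bounds

For $|s|<m$, let $P_{s,m}$ and $P^\star_{s,m}$ be the laws of the extension of $s$ to length $m$ under $\pi_m$ and $\pi^\star$. Write $\pi_q(v|s)$ for the probability of the extension $v$ under $\pi_q$.

> **Lemma 1 (Truncation).** We have $|\log u_m|\le2\varepsilon$ and $|\log(P^\star_{s,m}/P_{s,m})|\le2\varepsilon$. Moreover, $P^\star_{s,T}=P_{s,T}$.

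*Proof.* Put $u(s\oplus y)=e^{q^\star(s,y)-q(s,y)}\in[e^{-\varepsilon},e^\varepsilon]$. Since
$$\sum_y\pi_q(y|v)\,u(v\oplus y)=e^{V_{q^\star}(v)-V_q(v)},$$
the function $u$ satisfies (1). It equals $1$ at length $T$, so $u=u_T$ and $\pi^\star=\pi_T$.

The inequalities $e^{-\varepsilon}u\le u_m\le e^\varepsilon u$ hold at length $m$. They pass to shorter sequences because (1) is linear with positive coefficients. This proves the first claim.

Telescoping gives
$$P_{s,m}(v)=\frac{\pi_q(v|s)}{z_m(s)}\prod_{|s|<t<m}G(v_{\le t}).\tag{3}$$
The same calculation for $\pi_T$ gives $P^\star_{s,m}(v)\propto P_{s,m}(v)u(v)$. The ratio of the two laws is therefore $u(v)/\mathbb E_{P_{s,m}}u$, which proves the other claims. ∎

Cut the positions into blocks of length $\ell$, the last possibly shorter. Let $m(s)$ be the end of the block containing position $|s|+1$.

> **Lemma 2 (From tokens to responses).** Let $\hat\pi$ be a policy with full support, possibly random, that uses independent randomness at different positions. Suppose $\mathbb E\,\mathrm{SKL}(\hat\pi(\cdot|s),\pi_{m(s)}(\cdot|s))\le\zeta$ for every $s$. Then
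> $$\mathbb E\,\mathrm{SKL}(\hat p,p^\star)\le C\big(T\zeta+(\lceil T/\ell\rceil-1)\varepsilon^2\big).$$

*Proof.* Let $\psi(x)=e^x-1-x$, so that $\mathrm{KL}(P,Q)=\mathbb E_P\,\psi(\log(Q/P))$. For $|f|\le2$,
$$\psi(x+f)\le C(\psi(x)+f^2).\tag{4}$$
For $|x|\le1$, this holds because $\psi$ is comparable to the square on $[-3,3]$. For $|x|\ge1$, the ratio $\psi(x+f)/\psi(x)$ is bounded.

Fix a context at the start of a block. Let $\hat P,P,P^\star$ be the laws of that block under $\hat\pi,\pi_m,\pi^\star$. The chain rule and independence give $\mathbb E\,\mathrm{SKL}(\hat P,P)\le2\ell\zeta$. With $f=\log(P^\star/P)$,
$$\mathrm{KL}(\hat P,P^\star)=\mathbb E_{\hat P}\,\psi\big(\log(P/\hat P)+f\big),\qquad \mathrm{KL}(P^\star,\hat P)=\mathbb E_P\,e^f\psi\big(\log(\hat P/P)-f\big).$$
By (4) and Lemma 1, $\mathbb E\,\mathrm{SKL}(\hat P,P^\star)\le C(\ell\zeta+\varepsilon^2)$. In the last block $f=0$, so the term $\varepsilon^2$ is absent. Summing over blocks, again by the chain rule and independence, proves the claim. ∎

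**Particles.** SMC from $s$ to horizon $m$ starts with $N$ independent one-token extensions of $s$, drawn from $\pi_q$. To form the next generation, each new particle independently picks a parent with probability proportional to $G$ and extends it using $\pi_q$. Let $\bar G_t$ be the mean of $G$ over the particles of length $t$. The run returns
$$\hat z=\prod_{|s|<t<m}\bar G_t$$
and a uniformly chosen particle $X$ of length $m$. It uses at most $N(m-|s|)$ calls.

> **Lemma 3 (SMC).** Let $m-|s|\le\ell$ and $W=\hat z/z_m(s)$. Then $\mathbb E[W\,1\{X=v\}]=P_{s,m}(v)$ and $|\log W|\le4\varepsilon\ell$. For every $d\ge0$,
> $$\mathbb E\,W^d\le\exp(Cd^2\varepsilon^2\ell/N).$$

*Proof.* Let $f$ solve the recursion (1), with arbitrary values at length $m$. Let $\bar f_t$ be its mean over the particles of length $t$. Given the past, $\bar f_{t+1}$ has expectation $\bar f_t/\bar G_t$. Hence $\bar f_t\prod_{|s|<t'<t}\bar G_{t'}$ is a martingale. Taking $f$ to be the indicator of $v$ at length $m$ and using (3) proves the first claim.

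Now take $f=u_m$ and divide by $z_m(s)$. This gives a martingale $W_t$ with $W_{|s|}=1$ and $W_m=W$. Given the past, $W_{t+1}/W_t$ is an average of $N$ independent variables with mean $1$. By Lemma 1, they lie in $[e^{-4\varepsilon},e^{4\varepsilon}]$, which bounds $|\log W|$. The inequality $x^d\le e^{d(x-1)}$ and Hoeffding's lemma give
$$\mathbb E[(W_{t+1}/W_t)^d\mid\text{past}]\le\exp(Cd^2\varepsilon^2/N).$$
Iterating proves the last claim. ∎

### A.2 Proof of the upper bounds (Propositions 1 and 2)

**Lookahead ARM.** Take $\ell=\min\{T,\lfloor\kappa^{1/3}\rfloor\}$ and $N=\lfloor\kappa/\ell\rfloor\ge\ell^2$. At a context $s$, put $m=m(s)$. If $m=|s|+1$, announce $\pi_q(\cdot|s)$, which equals $\pi_m(\cdot|s)$.

Otherwise, for each token $y$, run SMC from $s\oplus y$ to $m$ with fresh randomness. Clip
$$G(s\oplus y)\,\hat z=u_m(s\oplus y)\,W$$
to $[e^{-2\varepsilon},e^{2\varepsilon}]$ and add its logarithm to $q(s,y)$. Announce the softargmax of these logits. There are no paid calls if $\ell=1$, and at most $VN\ell\le k$ otherwise.

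Let $\Delta_y$ be the logarithm of the clipped estimate minus $\log u_m(s\oplus y)$. By Lemma 1, $|\Delta_y|\le\min\{4,e^4|W-1|\}$. Lemma 3 with $d=2$, together with $\mathbb EW=1$ and $N\ge\ell$, gives $\mathbb E\Delta_y^2\le C\varepsilon^2\ell/N$. Writing $\pi^{(x)}\propto\pi_me^{x\Delta}$, we have
$$\mathrm{SKL}(\hat\pi,\pi_m)=\mathbb E_{\hat\pi}\Delta-\mathbb E_{\pi_m}\Delta=\int_0^1\mathrm{Var}_{\pi^{(x)}}(\Delta)\,dx\le e^8\sum_y\pi_m(y|s)\Delta_y^2.$$
Lemma 2 now bounds the error by
$$C\varepsilon^2\big(T\ell^2/\kappa+\lceil T/\ell\rceil-1\big).$$
This is at most $CT\varepsilon^2\kappa^{-1/3}$ if $\kappa\le T^3$. Otherwise $\ell=T$, and it equals $C\varepsilon^2T^3/\kappa$. ∎

**Forgetful sampler.** Put $d=3\log(ek)$ and $\ell_0=\lfloor c_0\sqrt k/(\varepsilon d)\rfloor$, for a small absolute constant $c_0$. If $\ell_0=0$, sample from $\pi_q$. Lemma 2 with $\ell=1$ gives error $CT\varepsilon^2$, which is then within the claimed bound.

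Otherwise take $\ell=\min\{T,\ell_0\}$ and $N=\lceil Cd\varepsilon^2\ell\rceil$, so that $\mathbb EW^d\le e^d$. At a context $s$, run SMC from $s$ to $m=m(s)$ and accept with probability $\min\{1,e^{-4}\hat z\}$. On acceptance, emit the token of $X$ that follows $s$. After $\lceil2e^6d\rceil$ rejected runs, emit a token from $\pi_q$. The number of calls is at most
$$Cd\ell(1+d\varepsilon^2\ell)\le C\big(c_0\sqrt k/\varepsilon+c_0^2k\big)\le k,$$
where we used $\varepsilon^{-1}\le\sqrt k$.

Put $w_0=e^4/z_m(s)\in[e^2,e^6]$ and $Q(v)=\mathbb E[\min\{W,w_0\}1\{X=v\}]$. Lemma 3 gives $e^{-4\ell}P_{s,m}\le Q\le P_{s,m}$ and
$$1-\sum_vQ(v)=\mathbb E(W-w_0)_+\le w_0^{1-d}\,\mathbb EW^d\le e^{2-d}<\tfrac12.$$
Each run is therefore accepted with probability at least $e^{-6}/2$, and all runs fail with probability at most $e^{-d}$. An accepted particle has law proportional to $Q$, which is within total variation $e^{2-d}$ of $P_{s,m}$. Hence $\|\hat\pi(\cdot|s)-\pi_m(\cdot|s)\|_1\le Ce^{-d}$.

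The accepted token and the fallback token both have densities in $[e^{-4\ell},e^{4\ell}]$ with respect to $\pi_m(\cdot|s)$. Since $\ell\le k$,
$$\mathrm{SKL}(\hat\pi,\pi_m)\le4\ell\,\|\hat\pi-\pi_m\|_1\le Ck^{-2}\le C\varepsilon^3/\sqrt k.$$
Lemma 2 and $\lceil T/\ell\rceil-1\le T/\ell_0$ complete the proof. ∎

**Unrestricted sampler.** Run SMC from the empty context to $T$ with $N=k$, and return $X$. After reweighting the run by $W$, the law of $X$ is $p^\star$. With $x_t=W_{t+1}/W_t$, data processing gives
$$\mathrm{SKL}(\hat p,p^\star)\le\mathbb E[(W-1)\log W]=\sum_t\mathbb E[W_tx_t\log x_t-\log x_t].$$
Given the past, $x_t\in[e^{-4},e^4]$ has mean $1$ and variance at most $C\varepsilon^2/k$. By Taylor's theorem and $\mathbb EW_t=1$, each term is at most $C\varepsilon^2/k$. ∎

### A.3 Lemmas for the lower bounds

We use the construction of Section 3.3. Put $\rho=\gamma\sin\alpha$, and let $H$ be a number satisfying
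$$16\le H\le A,\qquad \alpha(1/n+\alpha^2)\le2H^{-1/2}.\tag{5}$$
A table $\xi_v$ lies *below* the site $(s,j)$ if $v$ has a prefix $s\oplus y$ with $j(y)=j$. This includes the case $v=s\oplus y$.

> **Lemma 4 (Properties of the construction).** The following hold for all signs and arrangements.
>
> (a) We have $|\mu_i|\le1/4$. Flipping one sign changes the mean of each table below its site by at most $H^{-1/2}$, and changes no other table mean.
>
> (b) We have $\|q-\mathcal M(r)\|_\infty\le\varepsilon$.
>
> (c) If $s$ starts round $i$, then
> $$\pi^\star(y|s)=\nu(y)\big(1+\sigma_{s,j(y)}b(y)g(s)\big),\qquad g(s)=\frac{\rho\,a_i\cos\theta(s)}{\bar h_i(\theta(s))}.$$
> The address then has law proportional to $1+\eta\xi_{s\oplus y}$, and the closing token is uniform.

In particular, $|g|\le2\rho$, and every possible round has conditional probability at most $2/A$ under $p^\star$.

*Proof.* (a) Let $\delta_i=a_i-a_{i+1}\cos\alpha$, so that $0\le\delta_i\le\min\{1,1/n+\alpha^2\}$. From (2),
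$$\mu_i(\theta)=\frac{\delta_i\sin\theta}{8\,\bar h_{i+1}(\theta)},\qquad \mu_i'(\theta)=\frac{\delta_i\cos\theta}{8\,\bar h_{i+1}(\theta)^2}.$$
Since $\bar h_{i+1}\ge31/32$, both are at most $\delta_i/4$ in absolute value. A flip moves the phase by $\pm2\alpha$ below its site and nowhere else. The claim follows from (5).

(b) Put $Z=\exp V_{q^\star}$. We show by backward induction that, if $s$ starts round $i$, then
$$Z(s\oplus y)=h_i(\theta(s\oplus y)),\qquad Z(s)=\bar h_i(\theta(s)).$$
After round $n$ we have $Z=1=\bar h_{n+1}$. In round $i$, for $v=s\oplus y$ and an address $\mathbf z$, the induction hypothesis gives
$$Z(v\oplus\mathbf z)=(1+\eta\xi_v(\mathbf z))\,\bar h_{i+1}(\theta(v)).$$
Averaging over $\mathbf z$ and using (2) gives $Z(v)=h_i(\theta(v))$. Averaging over $y\sim\nu$ gives $Z(s)=\bar h_i(\theta(s))$.

At a partial address, $Z$ is an average of values $Z(v\oplus\mathbf z)$. Every value of $Z$ thus lies in
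$$[(1-\eta)(1-\gamma),\,(1+\eta)(1+\gamma)]\subset[e^{-\varepsilon},e^\varepsilon].$$
Since $q^\star(v,y)-q(v,y)=\log Z(v\oplus y)$ at every context $v$, part (b) follows.

(c) Substitute these values into $\pi^\star(y|v)=e^{r(v,y)}Z(v\oplus y)/Z(v)$. ∎

**The experiment.** Fix a lookahead ARM or a forgetful sampler, and a direction of the KL. Let $\mathcal E$ be its error averaged over the random instance. It suffices to bound $\mathcal E$ from below.

Draw the instance and run the procedure along a random response.

- For $\mathrm{KL}(\hat p,p^\star)$, each token is drawn from the announced distribution, or is the token that the sampler emits.
- For $\mathrm{KL}(p^\star,\hat p)$, each token is drawn from $\pi^\star$. A sampler is still run at every context, but its token is not appended.

Let $S_i$ be the context at the start of round $i$, and set
$$\theta_i=\theta(S_i),\qquad g_i=g(S_i),\qquad D_i=\|\hat\pi(\cdot|S_i)-\pi^\star(\cdot|S_i)\|_1.$$
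For random variables $X_1,\dots,X_n$, write $\langle X\rangle=\frac1n\sum_i\mathbb EX_i$. In both cases the response follows the first argument of the KL. The chain rule, Pinsker's inequality and Jensen's inequality therefore give
$$\langle D\rangle\le\sqrt{2\mathcal E/n}.\tag{6}$$

For a fixed round $i$, let the side information $\mathcal I_i$ consist of

- the signs of all rounds other than $i$;
- the tables of all rounds before $i$;
- all the randomness of the procedure, and the uniform variables used to draw tokens.

Let $\mathcal G_i$ also contain the answers to all calls, up to and including those made for the signal token of round $i$. In this analysis, an answer also records whether the entry is special.

By Lemma 4(c), $\pi^\star$ in rounds before $i$ is determined by $\mathcal I_i$. So, up to that signal token, every action in the experiment is determined by $\mathcal I_i$ and the earlier answers. In particular, $\mathcal G_i$ determines $S_i$, $g_i$ and the output of the procedure at $S_i$.

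For a site $x$ of round $i$, put $\beta_x=\mathbb E[\sigma_x\mid\mathcal G_i]$. Define
$$K_i=\frac1J\sum_{j=1}^J|\beta_{(S_i,j)}|.$$

> **Lemma 5 (The signs stay hidden).**
> $$\langle K\rangle\le18\sqrt{\frac{kL}{JH}}+\frac{12kL}{A}+\frac{\mathcal E}{n}.$$

*Proof.* **One call.** Fix $i$ and condition on $\mathcal I_i$. Group each sign of round $i$ with the tables below its site. These groups are independent, and each sign is uniform. A call either has a known answer or reads one entry in one group, and calls of the second kind are paid. Any sequence of answers constrains each group separately, so the groups remain independent after conditioning on it. A call below $x$ therefore changes the posterior mean of $\sigma_x$ only.

Consider one of the first $\lceil H/8\rceil$ calls below $x$, and let $\beta$ be the current posterior mean. Nothing changes if $|\beta|=1$ or if the entry was read before. Otherwise, let $P_+$ and $P_-$ be the laws of the answer given the past and $\sigma_x=\pm1$. Under each, the answer is a uniform draw from the unread entries of its table.

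At most $A/8$ entries have been read. Each of the ordinary values $\pm1$ initially occurs at least $A/4-1$ times. Each therefore has probability at least $1/16$ under both laws. By Lemma 4(a), its counts under the two signs differ by at most $AH^{-1/2}/2+1$. For an ordinary answer $o$, this gives
$$|P_+(o)-P_-(o)|\le\tfrac87\big(\tfrac12H^{-1/2}+A^{-1}\big)\le H^{-1/2}.$$
Let $P$ be the posterior mixture of $P_+$ and $P_-$. By Bayes' rule, $\beta$ changes by
$$\frac{1-\beta^2}{2}\cdot\frac{P_+(o)-P_-(o)}{P(o)},$$
which is at most $8H^{-1/2}$ in absolute value. The special entry appears with probability at most $2/A$ and changes $\beta$ by at most $2$. The change is thus a martingale increment with conditional variance at most $72/H$.

**Recent calls.** Call a paid call *old* if it was made before round $i-1$ began. There are none for $i\le2$. Let $U_i$ be the set of sites of round $i$ with no old call below them. Let $Q_i$ count the paid calls made for the tokens of round $i-1$ and for the signal token of round $i$.

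For $x\in U_i$, let $n_x$ count the calls below $x$. Let $\tilde\beta_x$ be the sum of the increments caused by the first $\lceil H/8\rceil$ of them. Either $\beta_x=\tilde\beta_x$ or $n_x>H/8$, so
$$\beta_x^2\le\tilde\beta_x^2+8n_x/H.$$
Whether a call contributes to $1\{x\in U_i\}\tilde\beta_x$ is known before it is answered. Orthogonality of martingale increments and $\sum_{x\in U_i}n_x\le Q_i$ give
$$\mathbb E\sum_{x\in U_i}\beta_x^2\le80\,\mathbb EQ_i/H.$$

Let $F_i$ be the event that $S_i$ is a prefix of the context of an old call. Outside $F_i$, all sites $(S_i,j)$ belong to $U_i$. By Cauchy–Schwarz,
$$K_i\le1_{F_i}+\Big(\frac1J\sum_{x\in U_i}\beta_x^2\Big)^{1/2}.$$
Since $\sum_iQ_i\le2kT\le4knL$, Jensen's inequality gives
$$\langle K\rangle\le\langle1_F\rangle+\sqrt{320\,kL/(JH)}.\tag{7}$$

**Old calls.** Let $B_i$ be the set of $\mathbf w\in\mathcal V^L$ such that $S_i\oplus\mathbf w$ is a prefix of the context of a paid call made before round $i$. Then $F_{i+1}$ is the event that round $i$ of the response belongs to $B_i$.

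Every element of $B_i$ other than the realized round comes from a call whose context first departs from the response in round $i$. A context departs for the first time at most once. Hence $\sum_i|B_i|\le n+kT$.

Condition on the instance, on the seed in the case of an ARM, and on everything that happened before round $i$. This fixes $B_i$. Round $i$ then has law $p^\star(\cdot|S_i)$ or $\hat p(\cdot|S_i)$, according to the direction of the KL. For a sampler, this step uses forgetfulness: given the context and the instance, its earlier calls do not affect its later tokens.

By Lemma 4, $p^\star(B_i|S_i)\le2|B_i|/A$. For any laws $P,Q$ and any event $B$, the variational formula for the KL gives
$$Q(B)\le\mathrm{KL}(Q,P)+\log\mathbb E_Pe^{1_B}\le\mathrm{KL}(Q,P)+2P(B).$$
When the response follows $\hat p$, apply this in each round and sum by the chain rule. When it follows $p^\star$, no KL term is needed. In both cases,
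$$\langle1_F\rangle\le\frac{\mathcal E}{n}+\frac{4(n+kT)}{nA}\le\frac{\mathcal E}{n}+\frac{12kL}{A}.$$
Together with (7), this proves the lemma. ∎

The bias $g_i$ vanishes when $\cos\theta_i=0$. The next lemma shows that an accurate procedure cannot keep the phase near such points.

> **Lemma 6 (The bias stays large).** If $\langle D\rangle\le\rho$, then $\langle|g|\rangle\ge\rho/72$.

*Proof.* Write $\theta_{i+1}=\theta_i+\alpha X_i$ with $X_i=\pm1$, where $\theta_{n+1}$ is the final phase. Under $\pi^\star$, the conditional mean of $X_i$ is $g_i$. In either experiment, its mean given the instance, the seed if any, and $S_i$ is thus at most $2\rho+D_i$ in absolute value. Therefore
$$\mathbb E\cos2\theta_{i+1}\ge\cos2\alpha\;\mathbb E\cos2\theta_i-\sin2\alpha\,(2\rho+\mathbb ED_i).$$
Sum over $i$ and use $\cos2\theta_1=1\ge\cos2\theta_{n+1}$. Since $\sin2\alpha/(1-\cos2\alpha)=\cot\alpha$, we obtain
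$$\langle\cos2\theta\rangle\ge-3\rho\cot\alpha\ge-3\gamma\ge-\tfrac13.$$
Hence $\langle\cos^2\theta\rangle\ge1/3$. We have $|g_i|\ge\frac12\rho\,a_i\cos^2\theta_i$, and fewer than $n/6$ indices satisfy $a_i<1/6$. It follows that
$$\langle|g|\rangle\ge\frac\rho2\cdot\frac16\Big(\frac13-\frac16\Big)=\frac{\rho}{72}.\qquad∎$$

The last lemma accounts for the gap between the two laws. An ARM must identify a sign with constant advantage. A sampler only needs a correlation of order $\rho$ with it.

> **Lemma 7 (Hidden signs cause error).** Put $\omega=2\rho$ for a lookahead ARM. For a forgetful sampler, take $J=1$ and put $\omega=1$. Then
> $$\langle D\rangle\ge\langle|g|\rangle-\omega\langle K\rangle.$$

*Proof.* For an ARM, let $d_j=\sum_{y:\,j(y)=j}b(y)\hat\pi(y|S_i)$, which is determined by $\mathcal G_i$. By Lemma 4(c),
$$D_i\ge\sum_j\big|d_j-\sigma_{S_i,j}\,g_i/J\big|.$$
Given $\mathcal G_i$, each value of $\sigma_{S_i,j}$ has probability at least $(1-|\beta_{(S_i,j)}|)/2$. The two possible values of the $j$-th term sum to at least $2|g_i|/J$. Hence
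$$\mathbb E[D_i\mid\mathcal G_i]\ge|g_i|(1-K_i)\ge|g_i|-2\rho K_i.$$

For a sampler, let $Y$ be the token it emits at $S_i$, and put $\Gamma=\sigma_{S_i,1}\,b(Y)\,\mathrm{sign}(g_i)$. Conditioning on $\mathcal G_i$ gives $\mathbb E\Gamma\le\mathbb EK_i$. Given instead the instance and $S_i$, the token $Y$ has law $\hat\pi(\cdot|S_i)$. The mean of $b(Y)$ is then within $D_i$ of $\sigma_{S_i,1}g_i$. This gives $\mathbb E\Gamma\ge\mathbb E|g_i|-\mathbb ED_i$. Averaging over $i$ proves both cases. ∎

### A.4 Proof of the lower bounds (Propositions 1 and 2)

**A sufficient condition.** Assume (5) and
$$18\sqrt{\frac{kL}{JH}}+\frac{12kL}{A}\le\frac{\rho}{200\,\omega}.\tag{8}$$
We claim that
$$\mathcal E\ge\frac{n\rho^2}{80000}\ge c\,\frac{T\varepsilon^2\alpha^2}{L}.\tag{9}$$
The second inequality follows from $n\ge T/(2L)$ and $\rho\ge\varepsilon\alpha/64$.

Suppose the first one fails. Then (6) gives $\langle D\rangle<\rho/200$. We also have $\mathcal E/n\le\rho/(1000\,\omega)$ for both values of $\omega$. Lemmas 5, 6 and 7 give
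$$\langle D\rangle\ge\rho\Big(\frac1{72}-\frac1{200}-\frac1{1000}\Big)>\frac{\rho}{200},$$
a contradiction.

**Round length.** Let $C_0$ be a large absolute constant. Let $L\ge3$ be the least integer with
$$A=V^{L-2}\ge(C_0kL)^3.$$
This inequality holds as soon as $L\ge4+6\log_Vk$ and $2^{L/2}\ge(C_0L)^3$. Hence $L\le C\lambda$. The hypotheses of either lower bound then ensure $L\le T$.

**Lookahead ARM.** Take
$$J=\lfloor V/2\rfloor,\qquad H=C_0\kappa L,\qquad \alpha=\min\{H^{-1/6},\,nH^{-1/2}\}.$$
Since $\kappa\le k$, we have $H\le A$, and (5) holds. Since $J\ge V/3$, the left side of (8) is at most $18\sqrt{3/C_0}+12/C_0$. The right side is $1/400$, so (8) holds for large $C_0$. By (9),
$$\mathcal E\ge c\,T\varepsilon^2\min\Big\{(L^4\kappa)^{-1/3},\frac{T^2}{L^4\kappa}\Big\}\ge c\,\Phi(\lambda^4\kappa).\qquad∎$$

**Forgetful sampler.** Take
$$J=1,\qquad \alpha^2=\frac{\varepsilon}{\sqrt{C_0kL}},\qquad H=\alpha^{-6}.$$
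Since $\varepsilon^{-2}\le k$, we have $16\le H\le(C_0k^2L)^{3/2}\le A$. The hypothesis $k\le c\varepsilon^2T^2/\lambda^3$ gives $n\ge\alpha^{-2}$, so (5) holds. Moreover,
$$\frac{kL}{A}\le\frac{kL}{H}=\frac{\varepsilon^2\alpha^2}{C_0}.$$
As $\rho\ge\varepsilon\alpha/64$ and $\omega=1$, condition (8) holds for large $C_0$. By (9),
$$\mathcal E\ge c\,\frac{T\varepsilon^3}{\sqrt{L^3k}}\ge c\,\frac{T\varepsilon^3}{\sqrt{\lambda^3k}}.\qquad∎$$

### A.5 Proof of the extension to terminal rewards

Let $\pi_{\rm ref}$ equal $\nu$ at signal positions and be uniform elsewhere. In our construction, $r(v,y)-\log\pi_{\rm ref}(y|v)$ does not depend on $y$. Let $\Psi(v)$ be the sum of these differences over the prefixes of $v$, including $v$ itself. Define
$$r'(v,y)=\log\pi_{\rm ref}(y|v)+1\{|v|=T-1\}\,\Psi(v),\qquad q'(v,y)=\log\pi_{\rm ref}(y|v)+\Psi(v).$$
The rewards $r'$ and $r$ give every response the same total, so they define the same EBM. Summing over continuations gives
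$$\mathcal M(r')(v,y)=q'(v,y)+\log Z(v\oplus y).$$
By the proof of Lemma 4(b), $(r',q')$ is an instance.

Suppose that each context is called only after its parent. Then $\Psi$ is already known at the parent, so one call to $(r,q)$ answers the corresponding call to $(r',q')$. Any procedure for the new instances thus yields a procedure of the same kind, budget and error for the original ones. Both lower bounds follow. ∎
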